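\documentclass[10pt,journal,onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\begin{document}

\title{On the Size of Networks That Require\\ a Prescribed Message Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For every $m\geq 2$, Das and Rai gave a network with $m^m$ terminals which has a $d$ dimensional vector linear solution exactly when $m$ divides $d$, and in which routing achieves these dimensions. We obtain both properties with $O(\log m)$ nodes and edges. We also show that the least number of coding edges (edges leaving a node of in-degree at least two) in a network with both properties is $(2+o(1))\log m/\log\log m$. The constructions extend to every additive semigroup of dimensions. The asymptotic formula extends too, with $m$ replaced by the largest minimal generator $M$, if there are $o(\log M/(\log\log M)^4)$ minimal generators. For these networks we determine all alphabet sizes that admit a solution, linear or not. Finally, we give a network with an $m$ dimensional routing solution in which no code delivers even one bit per source unless the edge alphabet has at least $2^m$ letters. The least number of coding edges of such a network is $m^{\Theta(m)}$.
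\end{abstract}

\section{Introduction}

Coding at intermediate nodes lets a multicast network attain its min-cut bound \cite{acly}, and scalar linear codes over a large field suffice for this \cite{lyc}. With general demands, the dimension of the messages matters as well. The M-network of \cite{medard} is vector linearly solvable precisely in the even dimensions \cite{dfz}. Das and Rai \cite{dasrai} generalized it to a network that is vector linearly solvable, over any finite field, precisely in the dimensions divisible by a given $m$. Their solutions use only routing. Their network has $m^m$ terminals and $m^2+(m-1)m^m$ \emph{coding edges}, that is, edges whose tail has at least two incoming edges. These are the only edges on which messages have to be combined or selected (compare the coding points of \cite{fs}). This raises the question of how small a network with the same behaviour can be. We show that $O(\log m)$ edges suffice, and that the minimum number of coding edges is $(2+o(1))\log m/\log\log m$.

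Several earlier works bear on this question. Connelly and Zeger \cite[Theorem 3.6]{cz} prove the same divisibility statement for their Dim-$n$ network. Das and Rai later treated fractional codes \cite{frac}, sets of dimensions of the form $\{m,m+1,\ldots\}$ \cite{atleast}, and the interplay of the dimension with the characteristic \cite{char}. The closest work on size is that of Rasala Lehman and Lehman \cite{ll}. They constructed networks that are solvable, by arbitrary codes, exactly when the alphabet size is a perfect $m$th power. From these they obtained networks with $O(n)$ nodes and messages that need an alphabet of size $2^{\exp(\Omega(n^{1/3}))}$, and they observed that a slight increase of the edge capacities removes this requirement. Our networks give $2^{\exp(\Omega(n))}$ with $n$ nodes and edges, and we also show how large a network with a routing solution must be for the requirement to survive when each source sends only one bit. For networks that need not have a routing solution, vector linear solvability and solvability are undecidable \cite{ky,ctli}, so the required dimension has no computable bound. Our lower bounds therefore assume a routing solution, which the network of \cite{dasrai} has.

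The proofs use some known ideas. The linear program for routing is from \cite{cdfz}, and the simulation of linear equations by flows goes back to Itai \cite{itai}. H\aa stad \cite{hastad} and Alon and Vu \cite{av} used Hadamard-type matrices to produce numbers of size $N^{(1/2-o(1))N}$ from $N$ linear constraints with small coefficients. Here we have to reach every prescribed integer, with constraints that network coding cannot circumvent.

Section~\ref{prelim} fixes the model, and Section~\ref{main} describes the networks and states the results. Sections~\ref{proof1} and~\ref{proof2} contain the proofs. Section~\ref{concl} concludes the paper.

\section{Preliminaries}\label{prelim}

A network is a finite directed acyclic graph. A source has no incoming edge and generates one message. A terminal has no outgoing edge and demands some of the messages. In a $[K,Q]$ code, every message is an arbitrary element of a set of size $K\geq2$, and every edge carries an element of a set of size $Q$. This element may be any function of the inputs of the tail of the edge. The code is a \emph{solution} if every terminal can compute its demands from its incoming edges, for all values of the messages. A network is \emph{solvable over an alphabet of size $Q$} if it has a $[Q,Q]$ solution.

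In a $(k,n)$ linear code over $\mathbb{F}_q$, the messages lie in $\mathbb{F}_q^k$, the edges carry vectors of $\mathbb{F}_q^n$, and all functions are $\mathbb{F}_q$-linear. It is a \emph{routing} code if every coordinate of every function is either zero or a copy of an input coordinate. A routing solution works with symbols from any set. A $(d,d)$ linear or routing code is called a $d$ dimensional vector linear or vector routing code.

A \emph{semigroup} will mean a nonempty set $\Gamma$ of positive integers closed under addition. Its \emph{minimal generators} are the elements that are not sums of two elements of $\Gamma$. They are finite in number and generate $\Gamma$. Solutions can be used side by side, so the dimensions of the vector linear solutions of a network over a fixed field form a semigroup, if there are any. Logarithms are to base $2$ unless indicated.

\begin{definition}
A network \emph{realizes} $\Gamma$ if it has a $d$ dimensional vector routing solution for every $d\in\Gamma$, and has no $d$ dimensional vector linear solution over any finite field for $d\notin\Gamma$. The least number of coding edges in such a network is denoted by $\nu(\Gamma)$.
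\end{definition}

Theorem~1 of \cite{dasrai}, together with the routing scheme in its proof, says that the generalized M-network realizes $\{m,2m,3m,\ldots\}$.

\section{Main Result}\label{main}

A \emph{packing system} $\mathcal{P}$ consists of a finite set of \emph{items}, a partition of the items into \emph{groups}, and a list of \emph{bins}. A bin is a nonempty set of items from distinct groups, and every item lies in at least one bin. The system is \emph{separated} if, whenever two bins contain different items of one group, no other group meets both bins.

The network $\mathcal{N}(\mathcal{P})$ has a source $s_G$ with message $X_G$ for every group $G$, and two nodes $u_B,v_B$ for every bin $B$. Its edges and terminals are the following.
\begin{enumerate}
\item There is an edge $(s_G,u_B)$ whenever $G$ meets $B$.
\item There is an edge $(u_B,v_B)$ for every bin $B$. Its content is denoted by $Y_B$.
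\item For every group $G=\{\alpha_1,\ldots,\alpha_r\}$ and every choice of bins $B_1\ni\alpha_1,\ldots,B_r\ni\alpha_r$, there is a terminal demanding $X_G$, with one incoming edge from each of $v_{B_1},\ldots,v_{B_r}$.
\end{enumerate}
Only the edges $(u_B,v_B)$ can be coding edges. All the networks that we construct have this form.

\begin{theorem}\label{thm1}
Let $\Gamma$ be a semigroup with minimal generators $m_1<\cdots<m_g=M$.
\begin{enumerate}
\item[(i)] $\Gamma$ is realized by a network with $O\big(\sum_i\log(2m_i)\big)$ nodes and edges.
\item[(ii)] $\Gamma$ is realized by a network with at most $N$ coding edges and $O(N^2)$ nodes and edges, where, as $M\to\infty$,
\[
N=(2+o(1))\frac{\log M}{\log\log M}+O\big(g(\log\log M)^3\big).
\]
\item[(iii)] The networks in (i) and (ii) are solvable over an alphabet of size $Q$ if and only if every exponent in the prime factorization of $Q$ belongs to $\Gamma$.
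\item[(iv)] Let $N\geq1$. Every network with at most $N$ coding edges that has a vector routing solution has one of dimension at most $N^{N/2}$. If such a network realizes $\Gamma$, then $M\leq N2^NN^{N/2}$.
\end{enumerate}
The implied constants are absolute.
\end{theorem}

Part (iv) gives $\log M\leq\frac12N\log N+O(N)$. Comparing this with (ii) determines the optimum.

\begin{corollary}\label{cor}
If $M\to\infty$ and $g=o\big(\log M/(\log\log M)^4\big)$, then
\[
\nu(\Gamma)=(2+o(1))\frac{\log M}{\log\log M}.
\]
In particular, $\nu(\{m,2m,3m,\ldots\})=(2+o(1))\log m/\log\log m$.
\end{corollary}

\begin{remark}
For $g=1$, part (i) gives the conclusion of \cite[Theorem 1]{dasrai} with $O(\log m)$ edges in place of more than $m^m$. By (iii), the same network is solvable exactly over the alphabets whose size is a perfect $m$th power, as in \cite{ll}. Its smallest alphabet has $2^m$ letters.
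\end{remark}

The next theorem concerns codes whose rate may be far below one.

\begin{theorem}\label{thm2}
For every $m\geq2$ there is a network with at most $2^{11}m^{3m+7}$ coding edges which has an $m$ dimensional vector routing solution, but has no $[2,Q]$ solution with $Q<2^m$, and no $(k,n)$ linear solution over any finite field with $n<m\lceil k/m\rceil$. Conversely, every network with a vector routing solution and fewer than $m!$ coding edges has a $(1,m-1)$ routing solution, and hence a $[2,2^{m-1}]$ solution.
\end{theorem}

\section{Proof of Theorem~\ref{thm1}}\label{proof1}

We first show that every solution of $\mathcal{N}(\mathcal{P})$ assigns sizes to the items. We then make these sizes satisfy linear equations, and choose equations that multiply by $m_1,\ldots,m_g$ at a small cost. The lower bound is proved last.

\begin{claim}\label{sizes}
Let $\mathcal{P}$ be separated. For every $[K,Q]$ solution of $\mathcal{N}(\mathcal{P})$ there are real numbers $t(\alpha)\geq1$ such that
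\begin{equation}\label{products}
\prod_{\alpha\in G}t(\alpha)\geq K\ \text{ for every group }G,\qquad
\prod_{\alpha\in B}t(\alpha)\leq Q\ \text{ for every bin }B,
\end{equation}
and the following hold.
\begin{enumerate}
\item[(a)] If $\alpha$ lies in a bin whose product equals $Q$, then $t(\alpha)$ is an integer.
\item[(b)] If the solution is linear over $\mathbb{F}_q$, then every $t(\alpha)$ is a power of $q$.
\item[(c)] If $K=2$, then every $t(\alpha)$ is $1$ or $2$.
\end{enumerate}
\end{claim}

\begin{proof}
Let $\mathcal{A}$ be the set of message values. Note that $Y_B$ is a function of the messages of the groups that meet $B$. For $\alpha\in G\cap B$ and a value $y$ taken by $Y_B$, let $F_{\alpha,B}(y)$ be the set of $x\in\mathcal{A}$ such that some assignment of the messages has $X_G=x$ and $Y_B=y$. As $y$ varies, these sets cover $\mathcal{A}$. Let $\tau(\alpha,B)$ be the least number of them that cover $\mathcal{A}$. Let $\tau^*(\alpha,B)$ be the least total weight of a fractional cover, that is, of non-negative weights on these sets under which every point is covered with weight at least $1$. Then $1\leq\tau^*\leq\tau$. Put
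\[
t(\alpha)=\min_{B\ni\alpha}\tau^*(\alpha,B).
\]

Consider a group $G=\{\alpha_1,\ldots,\alpha_r\}$. Choose bins $B_j\ni\alpha_j$ that attain the minima, write $F_j=F_{\alpha_j,B_j}$, and let $\phi_j$ be an optimal fractional cover by the sets $F_j(y)$. Suppose that $x\in F_1(y_1)\cap\cdots\cap F_r(y_r)$. No group other than $G$ meets two of the $B_j$. So the $r$ assignments witnessing these memberships combine into one assignment with $X_G=x$ and $Y_{B_j}=y_j$ for all $j$. The terminal attached to $B_1,\ldots,B_r$ must therefore output $x$ when the $Y_{B_j}$ take these values. Hence each such intersection has at most one element, and
\[
K\leq\sum_{x\in\mathcal{A}}\prod_{j=1}^r\ \sum_{y:\,x\in F_j(y)}\phi_j(y)
\leq\sum_{y_1,\ldots,y_r}\prod_{j=1}^r\phi_j(y_j)=\prod_{j=1}^rt(\alpha_j).
\]

Next consider a bin $B=\{\alpha_1,\ldots,\alpha_r\}$, listed in any order, and now write $F_j=F_{\alpha_j,B}$. We use the standard argument for covers of a product (see \cite{bs}). By linear programming duality, there is a non-negative measure $\mu_j$ on $\mathcal{A}$ of total mass $\tau^*(\alpha_j,B)$ with $\mu_j(F_j(y))\leq1$ for all $y$. Fix $x_2,\ldots,x_r\in\mathcal{A}$, and consider the values $y$ with $x_j\in F_j(y)$ for all $j\geq2$. They include the value of $Y_B$ at $(x_1,x_2,\ldots,x_r)$ for every $x_1$. Their sets $F_1(y)$ thus cover $\mathcal{A}$, so there are at least $\tau(\alpha_1,B)$ such values. Multiplying by $\prod_{j\geq2}\mu_j(x_j)$ and summing over $x_2,\ldots,x_r$ gives
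\[
\tau(\alpha_1,B)\prod_{j\geq2}\tau^*(\alpha_j,B)\leq\sum_y\prod_{j\geq2}\mu_j(F_j(y))\leq Q.
\]
This proves \eqref{products}. If the product over $B$ equals $Q$, it also forces $t(\alpha_1)=\tau(\alpha_1,B)$, which proves (a).

For a linear code, the sets $F_{\alpha,B}(y)$ are the cosets of one subspace, and $\tau^*(\alpha,B)$ is the number of cosets. This gives (b). If $K=2$, either one of the sets is $\mathcal{A}$ or all are singletons. This gives (c).
\end{proof}

A \emph{$d$-weighting} of $\mathcal{P}$ gives each item a real weight $w(\alpha)\geq0$ so that every group has weight exactly $d$ and every bin has weight at most $d$.

\begin{claim}\label{route}
If $\mathcal{P}$ has a $d$-weighting by integers, then $\mathcal{N}(\mathcal{P})$ has a $d$ dimensional vector routing solution.
\end{claim}

\begin{proof}
Distribute the $d$ symbols of $X_G$ among the items of $G$, giving $w(\alpha)$ symbols to $\alpha$. Let $Y_B$ consist of the symbols given to the items of $B$, and let $v_B$ forward it. A terminal demanding $X_G$ receives the symbols of every item of $G$.
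\end{proof}

\begin{definition}\label{program}
A \emph{program} for $\Gamma$ has finitely many variables, among them inputs $a_1,\ldots,a_g$ and an output $x_*$. It consists of \emph{equations} $x=y_1+\cdots+y_r$, with $r\geq1$ and repeated variables allowed, and \emph{inequalities} $y_1+\cdots+y_r\leq x$, with $r\geq0$ and all variables distinct. We require the following.
\begin{enumerate}
\item[(P1)] Every input occurs in an equation. Every other variable occurs in an equation, or on the left of one inequality and on the right of another.
\item[(P2)] If a variable occurs on the left of one inequality and on the right of another, then these two inequalities have no other variable in common.
\item[(P3)] Every non-negative real solution satisfies $x_*=\sum_im_ia_i$.
\item[(P4)] Every choice of non-negative integer inputs extends to an integer solution with all variables in $[0,x_*]$.
\end{enumerate}
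The \emph{length} of a program is the total number of occurrences of variables in its equations.
\end{definition}

The point of the next claim is that an inequality costs one coding edge, however many variables it has.

\begin{claim}\label{compile}
Suppose that $\Gamma$ has a program with $I$ inequalities and length $\lambda$, and put $N=I+6\lambda+1$. Then a network with at most $N$ coding edges and $O(N^2)$ nodes and edges realizes $\Gamma$ and has the property in Theorem~\ref{thm1}(iii). If $I=0$ and every variable occurs at most four times, this network has $O(\lambda)$ nodes and edges.
\end{claim}

\begin{proof}
Call the inequalities of the program constraints of Type~I. We also use constraints of Type~II, which have the form $x\leq y_1+\cdots+y_r$ with distinct variables. Replace each equation $x=y_1+\cdots+y_r$ as follows. Introduce new variables $x',y_1',\ldots,y_r'$, the Type~I constraint $\sum_jy_j'\leq x'$, and the Type~II constraints
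\[
x'\leq\sum_jy_j',\qquad x\leq x',\qquad x'\leq x,\qquad y_j\leq y_j',\qquad y_j'\leq y_j\quad(1\leq j\leq r).
\]
These say that the equation holds and that each new variable equals its original. The Type~I constraints still satisfy (P2), since each new one is disjoint from all the others.

Form a packing system $\mathcal{P}$ with a group $\{x^+,x^-\}$ for every variable $x$, and with the following bins and auxiliary groups.
\begin{enumerate}
\item A Type~I constraint $y_1+\cdots+y_r\leq x$ gives the bin $\{y_1^+,\ldots,y_r^+,x^-\}$.
\item A Type~II constraint $x\leq y_1+\cdots+y_r$ gives its own auxiliary group $\{\eta_0,\ldots,\eta_r\}$, the bin $\{\eta_0,x^+\}$, and the bins $\{\eta_j,y_j^-\}$ for $1\leq j\leq r$.
\item There is one more auxiliary group $\{\eta\}$, with the bin $\{\eta,x_*^-\}$.
\end{enumerate}
By (P1), every item lies in a bin. An equation with $r+1$ occurrences produces $5r+6$ bins, so there are at most $N$ bins.

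The system is separated. Indeed, different bins meeting one auxiliary group involve different variables. Now take a bin containing $x^+$ and a bin containing $x^-$. If one of them contains an auxiliary item, then the only other group meeting it is that auxiliary group, which meets no second bin involving $x$. Otherwise both bins come from Type~I constraints, and (P2) applies.

Given weights with all group totals equal to $d$, write $x=w(x^+)$, so that $w(x^-)=d-x$. A bin of the first kind has weight at most $d$ exactly when its constraint holds. The bins of the second kind require $w(\eta_0)\leq d-x$ and $w(\eta_j)\leq y_j$. Such weights with total $d$ exist exactly when $x\leq\sum_jy_j$, and they can be chosen to be integers when $d$ and the variables are integers. The last bin requires $x_*=d$. Thus every $d$-weighting gives a non-negative solution of the program with $x_*=d$. Conversely, every integer solution in $[0,d]$ with $x_*=d$ gives a $d$-weighting by integers.

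Suppose that $\mathcal{N}(\mathcal{P})$ has a $d$ dimensional vector linear solution over $\mathbb{F}_q$. By Claim~\ref{sizes}(b), the numbers $\log_qt(\alpha)$ are non-negative integers, and by \eqref{products} they can be decreased to a $d$-weighting by integers. Then (P3) gives $d=\sum_im_ia_i\in\Gamma$. If, conversely, $d\in\Gamma$, then (P3), (P4) and Claim~\ref{route} give a routing solution. So the network realizes $\Gamma$.

Suppose next that there is a $[Q,Q]$ solution, and put $d=\log Q$. Decrease the numbers $\log t(\alpha)$ to a $d$-weighting $w$. By (P1), each input occurs in a Type~II constraint $a_i\leq a_i'$ that holds with equality. Its auxiliary weights satisfy $w(\eta_0)\leq d-a_i$ and $w(\eta_1)\leq a_i$, and their sum is $d$. So the bin $B=\{\eta_0,a_i^+\}$ has weight exactly $d$, and
\[
d=\sum_{\alpha\in B}w(\alpha)\leq\sum_{\alpha\in B}\log t(\alpha)\leq d.
\]
Hence $a_i=\log Q_i$, where $Q_i=t(a_i^+)$ is an integer by Claim~\ref{sizes}(a). By (P3), $Q=\prod_iQ_i^{m_i}$, so every exponent in the prime factorization of $Q$ lies in $\Gamma$. Conversely, if $Q=\prod_pp^{e_p}$ with all $e_p\in\Gamma$, use side by side, for each $p$, an $e_p$ dimensional routing solution with symbols from a set of size $p$.

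It remains to count edges; no node is isolated. An $M$-weighting exists and every item lies in a bin, so there are no more groups than bins. Hence at most $N^2$ edges leave the sources. Each bin has at most one item of the form $x^-$, so the groups of the variables have at most $N^2$ terminals in all, each of in-degree two. Each auxiliary group has one terminal, and these terminals have at most $N$ incoming edges in all. This gives $O(N^2)$ edges. Under the last hypothesis of the claim, there are $O(\lambda)$ items and each lies in a bounded number of bins, so the same count gives $O(\lambda)$.
\end{proof}

\textit{Proof of (i):}
Take variables $a_{i,c}$ for all $c\geq0$ with $2^c\leq m_i$, where $a_{i,0}$ is the input $a_i$. Use the equations $a_{i,c}=a_{i,c-1}+a_{i,c-1}$ for $c\geq1$. One more equation sets $x_*$ equal to the sum of those $a_{i,c}$ for which $2^c$ occurs in the binary expansion of $m_i$. This is a program of length $O(\sum_i\log(2m_i))$ without inequalities, and each variable occurs at most four times. Claim~\ref{compile} proves (i), and (iii) for this network. \hfill$\blacksquare$

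That program spends a bounded number of coding edges on each factor $2$. For (ii), we multiply $b$ numbers at once by $(b+1)/4$ with only $2b$ inequalities.

\textit{Proof of (ii):}
We may assume that $M$ is large. Let $L$ be its number of binary digits, and put
\begin{gather*}
\ell=\lfloor\log L-3\log\log L\rfloor,\qquad b=2^\ell-1,\qquad h=\left\lfloor\frac{L}{(\ell-2)b}\right\rfloor-1,\\
\beta=(\ell-2)h,\qquad R=2^\beta,\qquad\kappa=L-\beta b,\qquad H=2h(\ell-1).
\end{gather*}
Then $b=\Theta(L/\log^3L)$, $h=\Theta(\log^2L)$, and $\beta,H=O(\log^3L)$. Also $(\ell-2)b\leq\kappa<2(\ell-2)b$, so $\kappa=\Theta(L/\log^2L)$. In particular,
\begin{equation}\label{room}
\kappa\geq H+\ell.
\end{equation}

Number the nonzero vectors of $\mathbb{F}_2^\ell$ from $1$ to $b$. Let $A$ be the $b\times b$ integer matrix with entry $1$ where two vectors have inner product $1$, and entry $0$ elsewhere. It is symmetric, and its row and column sums are $2^{\ell-1}$. Two different rows have $2^{\ell-2}$ ones in common. So $A^2=2^{\ell-2}(I_b+J_b)$, where $I_b$ is the identity matrix and $J_b$ is the all-ones matrix. Consequently
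\begin{equation}\label{power}
A^{2h}=RI_b+\gamma J_b
\end{equation}
for a positive integer $\gamma$. The row sums give $R+b\gamma=2^H$, so $\gamma<2^H$.

Put $m_i'=\lfloor m_i/2^\kappa\rfloor$. Since $m_i'<2^{L-\kappa}=R^b$, we can write $m_i'=\sum_{j=1}^b\delta_{ij}R^{b-j}$ with integers $0\leq\delta_{ij}<R$. Let $\epsilon_{ic}$ be the coefficient of $2^{\kappa-c}$ in the binary expansion of $m_i$, for $1\leq c\leq\kappa$. The program consists of three sets of constraints.

\textbf{Set I} (the digits). Let $W$ consist of variables $a_{i,c}$ for $0\leq c<\beta$ with $2^{c+1}-1\leq m_i$, where $a_{i,0}$ is the input $a_i$. Use the equations $a_{i,c}=a_{i,c-1}+a_{i,c-1}$ for $c\geq1$, and $\omega=\sum_{a\in W}a$. For a subset $U\subseteq W$ and new variables $y,\bar y$, the constraints
\begin{equation}\label{subset}
\sum_{a\in U}a\leq y,\qquad\sum_{a\in W\setminus U}a\leq\bar y,\qquad\omega=y+\bar y
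\end{equation}
force $y=\sum_{a\in U}a$. If $2^c$ occurs in the binary expansion of $\delta_{ij}$, then $c<\beta$ and $2^c\leq m_i'\leq m_i/2$, so $a_{i,c}\in W$. Hence $b+\kappa$ copies of \eqref{subset} provide variables with the values
\[
y_j=\sum_i\delta_{ij}a_i\quad(1\leq j\leq b),\qquad e_c=\sum_i\epsilon_{ic}a_i\quad(1\leq c\leq\kappa).
\]

\textbf{Set II} (multiplication by $R$). Take layers of variables $x^{(n)}_1,\ldots,x^{(n)}_b$ for $0\leq n\leq2h$, with the inequalities
\begin{equation}\label{layers}
\sum_{j':\,A_{jj'}=1}x^{(n-1)}_{j'}\leq x^{(n)}_j\qquad(1\leq n\leq2h,\ 1\leq j\leq b)
\end{equation}
and the equations
\begin{equation}\label{totals}
\sigma_0=\sum_jx^{(0)}_j,\qquad\sigma_c=\sigma_{c-1}+\sigma_{c-1}\quad(1\leq c\leq H),\qquad\sigma_H=\sum_jx^{(2h)}_j.
\end{equation}
Add an equation setting $z$ equal to the sum of those $\sigma_c$ for which $2^c$ occurs in the binary expansion of $\gamma$. Add also the equations $x^{(2h)}_j=\rho_j+z$ for $1\leq j<b$, with new variables $\rho_j$.

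\textbf{Set III} (Horner's rule). Use the equations
\[
x^{(0)}_1=y_1,\qquad x^{(0)}_{j+1}=\rho_j+y_{j+1}\quad(1\leq j<b),\qquad\pi_c=\pi_{c-1}+\pi_{c-1}+e_c\quad(1\leq c\leq\kappa),
\]
where $\pi_0$ denotes $x^{(0)}_b$ and $\pi_\kappa$ is the output $x_*$.

Condition (P1) is immediate. The only variables that occur on both sides of inequalities are the $x^{(n)}_j$ with $0<n<2h$. Such a variable is on the right of one inequality, whose other variables are in layer $n-1$. The inequalities having it on the left involve only layers $n$ and $n+1$. This proves (P2).

For (P3), sum \eqref{layers} over $j$. The total of layer $n$ is at least $2^{\ell-1}$ times the total of layer $n-1$, with equality only if all $b$ inequalities are tight. By \eqref{totals}, the last total is exactly $2^{2h(\ell-1)}$ times the first. So every inequality in \eqref{layers} is tight. By \eqref{power}, $x^{(2h)}_j=Rx^{(0)}_j+\gamma\sigma_0$. Since $z=\gamma\sigma_0$, we get $\rho_j=Rx^{(0)}_j$. Induction in Set~III now gives
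\begin{equation}\label{values}
x^{(0)}_j=\sum_i\left\lfloor\frac{m_i'}{R^{b-j}}\right\rfloor a_i,\qquad
\pi_c=\sum_i\left\lfloor\frac{m_i}{2^{\kappa-c}}\right\rfloor a_i.
\end{equation}
In particular, $x_*=\sum_im_ia_i$.

For (P4), start with non-negative integer inputs. Define $x^{(0)}_j$ and $\pi_c$ by \eqref{values}, put $x^{(n)}=A^nx^{(0)}$, and give the remaining variables the values found above. This is a solution in non-negative integers, and $\pi_c\leq x_*$. All variables of Set~I are at most $\omega$, and $\omega\leq x_*$ by the condition $2^{c+1}-1\leq m_i$. All variables of Set~II are at most $\sigma_H$. As $x^{(0)}_j\leq2^{-\kappa}x_*$, inequality \eqref{room} gives $\sigma_H\leq2^Hb\,2^{-\kappa}x_*\leq x_*$.

The program has $I=2hb+2(b+\kappa)$ inequalities and length $O(g\beta+b+\kappa+H)$. Since $2hb\leq2L/(\ell-2)$, Claim~\ref{compile} applies with
\[
N\leq\frac{2L}{\ell-2}+O\left(\frac{L}{\log^2L}+g\log^3L\right).
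\]
Finally, $L=\log M+O(1)$ and $\ell=(1+o(1))\log L$. This proves (ii), and (iii) for this network. \hfill$\blacksquare$

\textit{Proof of (iv):}
Call a set $T$ of edges a \emph{route} for a source $s$ if every edge of $T$ can be reached from $s$ within $T$, and $T$ contains a path from $s$ to every terminal demanding its message. The \emph{trace} of $T$ is its set of coding edges. A $d$ dimensional vector routing solution exists if and only if there are non-negative integers $z(s,C)$, where $C$ runs over the traces of routes for $s$, such that
\begin{equation}\label{lp}
\sum_Cz(s,C)=d\ \text{ for every source }s,\qquad
\sum_{s}\sum_{C\ni e}z(s,C)\leq d\ \text{ for every coding edge }e.
\end{equation}
For necessity, note that the edges carrying a given symbol form a route. For sufficiency, send $z(s,C)$ symbols of $s$ along a route with trace $C$. An edge leaving a source carries at most $d$ symbols. An edge whose tail has one incoming edge carries only symbols of that incoming edge. By induction in topological order, no edge carries more than $d$ symbols.

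A source having an empty trace can be omitted from \eqref{lp}. If no source remains, there is a scalar routing solution and both assertions are trivial. Each remaining source contributes at least $d$ to the total load of the coding edges, which is at most $Nd$. So at most $N$ sources remain, and there are at most $N2^N$ unknowns. Let $\Pi$ be the polytope of non-negative real solutions of \eqref{lp} for $d=1$. It is nonempty and has dimension less than $N2^N$.

Let $v$ be a vertex of $\Pi$. For each source, choose one unknown that is positive at $v$, and eliminate it with the equation of that source. Fix at zero the unknowns that vanish at $v$, and let $r$ unknowns remain. The edge constraints that are tight at $v$ determine these unknowns uniquely, since otherwise $v$ could be moved in two opposite directions within $\Pi$. These constraints now have coefficients in $\{0,1,-1\}$ and integer right-hand sides. Choose $r\leq N$ independent ones, and let $\Delta_v$ be the absolute value of their determinant ($\Delta_v=1$ if $r=0$). By Cramer's rule, $\Delta_vv$ is an integer vector. By Hadamard's inequality, $\Delta_v\leq N^{N/2}$. Thus there is a routing solution of dimension $\Delta_v$, which proves the first assertion.

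If the network realizes $\Gamma$, then $\Gamma$ is exactly its set of routing dimensions. Take an integer solution $z$ of \eqref{lp} for $d=M$. By Carath\'eodory's theorem, $z=\sum_v\theta_vv$ over at most $N2^N$ vertices, where $\theta_v\geq0$ and $\sum_v\theta_v=M$. If $M>N2^NN^{N/2}$, then $\theta_v>\Delta_v$ for some $v$. The vectors $\Delta_vv$ and $z-\Delta_vv$ are then non-negative integer solutions of \eqref{lp} for the positive dimensions $\Delta_v$ and $M-\Delta_v$. This is impossible, because $M$ is a minimal generator. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm2}}\label{proof2}

A \emph{selection} in a packing system is a set containing exactly one item from each group. The following claim is proved by the deletion method for sparse hypergraphs of large chromatic number \cite{eh}.

\begin{claim}\label{random}
There is a separated packing system in which every group has $m$ items, every bin has $1$ or $m$ items, at most $2^{11}m^{3m+7}$ bins have $m$ items, and every selection contains a bin with $m$ items.
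\end{claim}

\begin{proof}
Put $D=8m^{m+1}$ and $V=4D^2m^4$, and take $V$ groups of $m$ items. Draw $DV=2^{11}m^{3m+7}$ lists of $m$ items, with all entries independent and uniform. The number of lists contained in a fixed selection is binomial with mean $DVm^{-m}=8mV$. By the Chernoff bound, it is at most $4mV$ with probability at most $e^{-mV}$. There are $m^V$ selections, and $(me^{-m})^V<1/2$. So with probability greater than $1/2$, every selection contains more than $4mV$ lists.

A \emph{flaw} is a list with two entries from one group, or a pair of lists that meet two common groups. The expected number of flaws is at most
\[
DV\cdot\frac{m^2}{V}+(DV)^2\cdot\frac{m^4}{V^2}\leq\frac V2.
\]
So with probability at least $1/2$ there are fewer than $V$ flaws. Fix an outcome in which both events occur, and delete one list from each flaw. Every selection still contains a list. Take as bins the remaining lists and all singletons. No two bins meet two common groups, so the system is separated.
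\end{proof}

\textit{Proof of Theorem~\ref{thm2}:}
Let $\mathcal{P}$ be the system of Claim~\ref{random}. A singleton bin gives no coding edge, so $\mathcal{N}(\mathcal{P})$ has at most $2^{11}m^{3m+7}$ coding edges.

For a $[2,Q]$ solution, Claim~\ref{sizes}(c) shows that every group has an item with $t(\alpha)=2$. Select one such item from each group. The selection contains a bin with $m$ items, and \eqref{products} gives $Q\geq2^m$. For a $(k,n)$ linear solution over $\mathbb{F}_q$, Claim~\ref{sizes}(b) shows that every group has an item with $\log_qt(\alpha)\geq\lceil k/m\rceil$. The same argument gives $n\geq m\lceil k/m\rceil$. On the other hand, weight $1$ on every item is an $m$-weighting, so Claim~\ref{route} gives an $m$ dimensional vector routing solution.

For the converse we use randomized rounding \cite{rt}. Take a $d$ dimensional vector routing solution of a network with fewer than $m!$ coding edges. Choose one symbol of each source, uniformly and independently. A fixed edge carries the chosen symbol of $s$ with some probability $p_s$, and $\sum_sp_s\leq1$. The probability that it carries at least $m$ different chosen symbols is at most
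\[
\sum_{|U|=m}\ \prod_{s\in U}p_s\leq\frac{1}{m!}\Big(\sum_sp_s\Big)^m\leq\frac1{m!},
\]
where $U$ runs over sets of sources. Hence for some choice every coding edge carries at most $m-1$ different chosen symbols. An edge leaving a source carries at most one, and the bound $m-1$ passes to the remaining edges as in the proof of Theorem~\ref{thm1}(iv). Keeping only the chosen symbols, each at most once per edge, gives a $(1,m-1)$ routing solution. \hfill$\blacksquare$

\section{Conclusion}\label{concl}

Among networks that achieve their dimensions by routing, $(2+o(1))\log m/\log\log m$ coding edges are necessary and sufficient to restrict the dimensions of vector linear solutions to exactly the multiples of $m$. We have not determined the least total number of edges: it is $\Omega(\log m/\log\log m)$ and $O(\log m)$. Closing this gap, and finding $\nu(\Gamma)$ for semigroups with many generators, are natural next problems.

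\end{document}
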